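\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\HH{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Equivalence and singularity of stochastic expansions in an overcomplete wavelet dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much a single draw from an overcomplete wavelet prior reveals about the distribution of its coefficients. The wavelets are indexed by a Poisson process with intensity proportional to $a^{-\beta}$ at scale $a$. For $0\le\beta\le1$, different coefficient distributions give mutually singular priors. For $\beta<0$, under a density condition and a tail condition, two priors are either equivalent or singular, and only the moments of orders $2\le m\le 2+1/|\beta|$ decide which. We also give a necessary and sufficient condition, with the exact tail requirement, for the prior to be equivalent to the Gaussian process with the same asymptotic spectrum. In particular, a Poisson sum of wavelets can have all the almost sure properties of a Brownian bridge. The main tool is a Feldman--H\'ajek theorem for these non-Gaussian measures under a general parametrisation. Consequences for Bayes factors and posterior distributions in nonparametric regression are given.
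\end{abstract}

\section{Introduction}

Priors for the function $f$ in the regression model
\begin{equation}\label{eq:reg}
Y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
are often built by adding up wavelets with random coefficients. In an orthonormal basis, each coefficient is either zero or a rescaled draw from a distribution $H$, called the slab \cite{ASS98}. In the overcomplete version \cite{ASS00}, the scales $a$ and locations $b$ form a Poisson process with intensity proportional to $a^{-\beta}$, and the coefficients have variance proportional to $a^{-\alpha}$.

The effect of the slab on $f$ has been studied through regularity. Bochkina \cite{Boch} extended the Besov criteria for both models from the normal slab to general slabs. With two hyperparameters, the normal and Laplace slabs lead to the same Besov spaces, and she uses a third, logarithmic, hyperparameter to separate them in the orthogonal model. Further regularity results can be found in \cite{HJV} for orthogonal series and in \cite{WCT,Saes} for Poisson expansions.

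Membership of a Besov space is only one almost sure property of $f$. It is natural to ask whether \emph{any} almost sure property tells two slabs apart, that is, whether the two priors are mutually singular. In the orthogonal model this is easy: if there are infinitely many non-zero coefficients, they can be read off from $f$ and give an infinite sample from $H$. In the overcomplete model the wavelets overlap, and the coefficients are not inner products of $f$. Here the question does not appear to have been considered.

We show that the answer changes at $\beta=0$. In the range $0\le\beta\le1$ studied in \cite{ASS00,Boch}, any two slabs are told apart. The range $\beta<0$ has no orthogonal counterpart, since the number of wavelets per basis function grows without bound. There only finitely many moments of the slab are visible, and they disappear one by one as $\beta$ decreases through $\dots,-1/3,-1/2,-1$. Once only the second moment is left, the prior is equivalent to a Gaussian measure.

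Dichotomies between equivalence and singularity are classical for product measures \cite{Kak} and for Gaussian measures \cite{Feld,Haj,SY}; for Poisson processes see \cite{Les}. For L\'evy processes the jumps are observable, so equivalence forces equal Gaussian parts and equivalent L\'evy measures \cite[Theorem 33.1]{Sato}. In contrast, our equivalent priors can have mutually singular L\'evy measures, and one can be Gaussian while the other has no Gaussian part. Poisson sums of small pulses were known to \emph{converge} to fractional Brownian motion under rescaling \cite{CGM}; our statement concerns one fixed sum.

The closest work is that of Carpentier, Duval and Mariucci \cite{CDM}. They bound the total variation distance between $n$ independent increments of a real L\'evy process and a Gaussian sample, and identify three obstructions: the third cumulant, the fourth cumulant and the largest jumps. The same three appear in Theorem~\ref{th:gauss}. Our setting has no product structure, the conclusion is exact equivalence in infinite dimensions, and we also compare non-Gaussian laws with each other, which involves cumulants of every order.

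Section~\ref{sec:model} defines the model. Section~\ref{sec:simple} treats intensities and variances that are powers of the scale, and Section~\ref{sec:general} the general case. Section~\ref{sec:reg} applies the results to regression. All proofs are in the appendix.

\section{Overcomplete wavelet expansions}\label{sec:model}

\subsection{Wavelet dictionary and Sobolev spaces}

The following assumption is in force throughout.

\medskip\noindent{\bf Assumption W}: {\it $\psi\not\equiv0$ is real, compactly supported and of H\"older class $C^r$ for some real $r>1/2$, and $\int x^l\psi(x)\,dx=0$ for all integers $0\le l<r$.}\medskip

Thus $\hat\psi(\omega)=\int\psi(x)e^{-2\pi i\omega x}dx$ is entire, and $|\hat\psi(\omega)|\le C\min(|\omega|,|\omega|^{-1})^r$ on $\R$. Fix $a_0\ge2$ larger than twice the diameter of the support of $\psi$. For $\lambda=(a,b)\in[a_0,\infty)\times\R/\mathbb Z$, let $\psi_\lambda$ be the $1$-periodisation of $a^{1/2}\psi(a(x-b))$, and write $d\lambda=da\,db$. The Fourier coefficients of $\psi_\lambda$ are
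\begin{equation}\label{eq:four}
\hat\psi_\lambda(n)=a^{-1/2}\hat\psi(n/a)e^{-2\pi inb}.
\end{equation}

Let $\HH_\sigma$ be the space of real periodic distributions $g$ with zero mean and $\|g\|_\sigma^2=\sum_{n\ne0}|n|^{2\sigma}|\hat g(n)|^2<\infty$. Note that $\psi_\lambda\in\HH_t$ for all $t<r$. Let $G_\sigma$ be the random series with independent standard normal coordinates in the real trigonometric orthonormal basis of $\HH_\sigma$. For example, $G_1/(2\pi)$ is a Brownian bridge minus its integral.

\subsection{Probabilistic model}

Let $S$ be a Poisson process with intensity $\mu(a)\,d\lambda$, where $\mu$ is locally bounded. Given $S$, let $\xi_\lambda$, $\lambda\in S$, be independent copies of a variable $\xi$ with law $H$. As in \cite{Boch}, we always assume that $\PP(\xi=0)=0$ and $\E\xi^2<\infty$. The prior $\Pi$ is the law of
\begin{equation}\label{eq:model}
f=\sum_{\lambda\in S}\tau(a)\,\xi_\lambda\psi_\lambda .
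\end{equation}
We omit the deterministic coarse component of \cite{ASS00,Boch}, since a common shift affects neither equivalence nor singularity.

In all our models $\mu(a)\tau(a)^2\asymp a^{-2\sigma}$ with $0<\sigma<r$. Since $\int\psi_{a,b}\,db=0$, the partial sums over $a\le A$ form a centred martingale in $A$, whatever the mean of $H$. By \eqref{eq:four}, their $n$th Fourier coefficients have variance at most $C|n|^{-2\sigma}$. Hence \eqref{eq:model} converges almost surely and in mean square in $\HH_{-1/2}$, and in $L^2$ if $\sigma>1/2$.

We write $\approx$ for equivalence (mutual absolute continuity) and $\perp$ for singularity. For random elements these symbols refer to their laws. Primes denote the quantities attached to a second prior with the same dictionary.

\section{Simple parametrisation}\label{sec:simple}

\subsection{Assumptions on the prior}

In this section
\[
\mu(a)=C_\mu a^{-\beta},\qquad \tau(a)^2=C_\tau a^{-\alpha},\qquad \sigma=(\alpha+\beta)/2,
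\]
where $\alpha\ge0$, $\beta\le1$, $\sigma>0$ and $r>(1+\alpha)/2$. These are the restrictions on the hyperparameters made in \cite{ASS00,Boch}, except that $\beta$ may be negative. (For $\beta>1$ the sum is finite.) The prior depends on $C_\mu$, $C_\tau$ and $H$ only through the finite measure
\[
\rho=C_\mu\,\mathrm{Law}(C_\tau^{1/2}\xi),\qquad\text{with moments}\quad \rho_m=C_\mu C_\tau^{m/2}\,\E\xi^m .
\]
When $\beta<0$ we put $\gamma=-\beta$ and use the following conditions.

\medskip\noindent{\bf Assumption H}: {\it
\begin{enumerate}
\item On some interval, $H$ dominates a positive multiple of Lebesgue measure.
\item $\E\,V(\xi)^{1+1/\gamma}<\infty$, where $V(x)=x^2/\log(e+x^2)$.
\end{enumerate}}

The first holds whenever $H$ has a density that is positive and continuous at one point. The second implies that $\E|\xi|^p<\infty$ for $0<p<2+2/\gamma$.

\subsection{Equivalence and singularity}

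\begin{theorem}\label{th:sparse}
Let $(\alpha,\beta,\rho)\ne(\alpha',\beta',\rho')$. If $\max(\beta,\beta')\ge0$, or if $\sigma\ne\sigma'$, then $\Pi\perp\Pi'$.
\end{theorem}

Assumption H is not needed here. For $\beta<0$ and $m\ge2$ define, at points $\omega$ with non-zero coordinates and $\omega_1+\dots+\omega_m=0$,
\[
B_m(\omega)=\int_0^\infty a^{\gamma-m(\alpha+1)/2}\prod_{i=1}^m\hat\psi(\omega_i/a)\,da,\qquad
s_m=\begin{cases}\rho_mB_m,& m\le2+1/\gamma,\\ 0,& m>2+1/\gamma.\end{cases}
\]
The integral converges and is continuous in $\omega$, because $r>(1+\alpha)/2$ and $\sigma>0$. In particular, $B_2(\omega,-\omega)=d_\sigma|\omega|^{-2\sigma}$ with $d_\sigma=\int_0^\infty\omega^{2\sigma-1}|\hat\psi(\omega)|^2d\omega$.

\begin{theorem}\label{th:dense}
Let $\beta,\beta'<0$, and let each prior satisfy Assumption H. If $s_m=s_m'$ for all $m\ge2$, then $\Pi\approx\Pi'$. Otherwise $\Pi\perp\Pi'$.

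In particular, two such priors with the same $\alpha$ and $\beta$ are equivalent if and only if
\[
\rho_m=\rho_m'\quad\text{for all } 2\le m\le 2+1/|\beta| \text{ such that } B_m\not\equiv0 .
\]
\end{theorem}

The restriction $B_m\not\equiv0$ can usually be ignored.

\begin{proposition}\label{pr:B}
If $m$ is even, or if $\psi\in C^\infty$, then $B_m\not\equiv0$. For any fixed $\psi$ and $\beta<0$, and all but countably many admissible $\alpha$, we have $B_m\not\equiv0$ for every $m$.
\end{proposition}

The next theorem shows that the tail condition is exact.

\begin{theorem}\label{th:gauss}
Let $\beta<0$, let Assumption H1 hold and put $c^2=\rho_2d_\sigma$. Then $f\approx cG_\sigma$ if and only if Assumption H2 holds and
\[
\text{either}\quad\beta<-1,\qquad\text{or}\quad -1\le\beta<-1/2\ \text{ and }\ \rho_3B_3\equiv0 .
\]
In all other cases $f\perp cG_\sigma$.
\end{theorem}

Theorem~\ref{th:dense} and most of Theorem~\ref{th:gauss} follow from Theorem~\ref{th:general} below. The exponent can be guessed as follows. A cell of unit area in the $(a,b)$ plane holds about $\mu(a)$ wavelets, so its standardised $m$th cumulant is of order $\mu(a)^{1-m/2}$. The total information about this cumulant should then be of order $\int\mu^{2-m}da$, which is infinite exactly when $m\le2+1/\gamma$.

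\subsection{Examples}

We consider the three slabs discussed in \cite{Boch}, and one more. Priors being compared share $\alpha$ and $\beta$.

\begin{enumerate}
\item {\bf Normal distribution.} For $\beta<0$, we have $f\approx cG_\sigma$ if and only if $\beta<-1/2$. With $\alpha=3$, $\beta=-1$ and $r>2$, the process $(f(x)-f(0))/(2\pi c)$ is equivalent to a Brownian bridge.

\item {\bf Laplace distribution.} With the same $C_\mu$ and $\rho_2$, the normal and Laplace priors are singular for $-1/2\le\beta\le1$ and equivalent for $\beta<-1/2$. Now double the intensity of the Laplace prior and halve its variance. In suitable units, $(\rho_2,\rho_4,\rho_6)$ equals $(1,3,15)$ for the normal prior and $(1,3,45/2)$ for the Laplace prior, so the threshold moves to $\beta=-1/4$. For $-1/2\le\beta<-1/4$ these priors are equivalent to each other but singular to $cG_\sigma$.

\item {\bf T distribution with $\nu>2$ degrees of freedom.} Assumption H2 means $\nu\ge2+2/\gamma$, equality being allowed because of the logarithm. So for $\beta<0$, we have $f\approx cG_\sigma$ if and only if $\beta<-1/2$ and $\beta\le-2/(\nu-2)$.

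\item {\bf Disjoint supports.} With the same $C_\mu$ and $C_\tau$, the uniform slabs on $[1,2]$ and on $[-2,-1]$ give equivalent priors for $\beta<-1$.
\end{enumerate}

\section{General case}\label{sec:general}

\noindent{\bf Assumption B}: {\it $\mu$ and $\tau$ are positive and measurable, and for some $0<\sigma<r-1/2$ and positive $\gamma$, $M$ and $C$,
\[
C^{-1}\le a^{2\sigma}\mu(a)\tau(a)^2\le C,\qquad C^{-1}a^\gamma\le\mu(a)\le Ca^M .
\]}

For $2\le m\le2+1/\gamma$ and $n\in(\mathbb Z\setminus\{0\})^m$, let $k_m(n)$ be the joint cumulant of $\hat f(n_1),\dots,\hat f(n_m)$. It vanishes unless $n_1+\dots+n_m=0$, in which case
\begin{equation}\label{eq:km}
k_m(n)=\E\xi^m\int_{a_0}^\infty\mu(a)\tau(a)^ma^{-m/2}\prod_{i=1}^m\hat\psi(n_i/a)\,da .
\end{equation}
For $m>2+1/\gamma$ put $k_m=0$. For the process $cG_\sigma$ put $k_2(n,-n)=c^2|n|^{-2\sigma}$, all other values being zero. The Hilbert--Schmidt norm of such an array is
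\[
\|k\|_\sigma^2=\sum_n|n_1\cdots n_m|^{2\sigma}|k(n)|^2 .
\]

\begin{theorem}\label{th:general}
Fix $\sigma$. Let each of $\Pi$, $\Pi'$ be either a prior satisfying Assumptions B and H (with its own $\gamma$) or the law of a positive multiple of $G_\sigma$. If
\[
\|k_m-k_m'\|_\sigma<\infty\quad\text{for all } m\ge2,
\]
then $\Pi\approx\Pi'$. Otherwise $\Pi\perp\Pi'$.
\end{theorem}

Only finitely many of these conditions are non-trivial, and the one with $m=2$ is the Feldman--H\'ajek condition. When only the slab changes, they give an integral test.

\begin{corollary}\label{cor:test}
Let two priors with the same $\mu$ and $\tau$ satisfy Assumptions B and H. Suppose that their slabs have equal moments of orders $2,\dots,\ell-1$ and different finite moments of order $\ell\ge2$. If $\int_{a_0}^\infty\mu^{2-\ell}da<\infty$, then $\Pi\approx\Pi'$. If the integral diverges, $\ell$ is even and $\mu$ is non-decreasing, then $\Pi\perp\Pi'$.
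\end{corollary}

For instance, with $\mu(a)=a^{1/2}(\log a)^\theta$, $\theta\ge0$, normal and Laplace slabs of equal variance give equivalent priors if and only if $\theta>1/2$.

\section{Application to nonparametric regression}\label{sec:reg}

The dichotomy decides whether data can ever settle the choice of slab. The following is a version of the merging of opinions of Blackwell and Dubins \cite{BD}.

\begin{corollary}\label{cor:reg}
Let $\Pi$ and $\Pi'$ be two of the laws above, both carried by continuous functions. Let $f$ be drawn from $\Pi$ and observed in model \eqref{eq:reg} with independent standard normal errors. The following limits hold in probability as $n\to\infty$.
\begin{enumerate}
\item If $\Pi\approx\Pi'$, the Bayes factor of $\Pi'$ against $\Pi$ tends to $(d\Pi'/d\Pi)(f)\in(0,\infty)$, and the total variation distance between the two posterior distributions of $f$ tends to $0$.
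\item If $\Pi\perp\Pi'$, the Bayes factor tends to $0$.
\end{enumerate}
\end{corollary}

For example, in the equivalent case of Theorem~\ref{th:gauss} with $\sigma>1/2$, the posterior under the overcomplete prior merges with the conjugate posterior under the Gaussian prior $cG_\sigma$.

\section{Discussion}

In the orthogonal model, and in the overcomplete model with $0\le\beta\le1$, the whole slab affects which sets of functions have prior probability one. For $\beta<0$, under Assumption H, finitely many numbers carry all of its effect. In particular, each equivalence class then contains infinitely many slabs, obtained by perturbing $H$ on an interval while keeping its first moments.

Two cases with $\beta<0$ are not settled here: slabs violating Assumption H1, such as random signs, and pairs of slabs of which at least one violates Assumption H2. Note also that Corollary~\ref{cor:reg} concerns functions drawn from the prior, and makes no claim about every fixed function in a Besov ball.

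\appendix

\section{Comparison of infinitely divisible sequences}

We denote generic positive constants by $C$; in expressions $C^m$ they do not depend on $m$. Terms in a sum of random elements are independent. Equivalence is preserved by adding a common independent term and by taking mixtures. By the Chebyshev inequality, two laws are singular if there are statistics whose difference of means is of larger order than both standard deviations.

Call a random sequence $X\in\R^{\mathbb N}$ \emph{regular} if it is centred and infinitely divisible, and the L\'evy measure of each finite-dimensional marginal has bounded support. Its cumulants $\kappa_m(X)$ are symmetric arrays indexed by $\mathbb N^m$. We write $\|\cdot\|$ for the $\ell^2$ norm of an array, which may be infinite.

The first lemma adapts the Hermite expansion used to compare Gaussian mixtures by their moments (see, e.g., \cite{WY}). Infinite divisibility lets us replace moments by cumulants.

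\begin{lemma}\label{lem:eq}
Let $X$, $X'$ be regular, $\Delta_m=\kappa_m(X')-\kappa_m(X)$, and let $Z$ be a sequence of independent standard normal variables. If $t>0$ and $\sum_{m\ge2}\|\Delta_m\|^2/(t^mm!)<\infty$, then $\sqrt tZ+X\approx\sqrt tZ+X'$.
\end{lemma}

\begin{proof}
By scaling, take $t=1$. First restrict everything to a finite set of coordinates. The characteristic exponents $\Psi$, $\Psi'$ of $X$, $X'$ are entire. For $\theta\in[0,1]$ let $X_\theta$ have exponent $(1-\theta)\Psi+\theta\Psi'$. Define the Hermite tensors by $e^{\langle w,z\rangle-|w|^2/2}=\sum_m\langle \mathrm{He}_m(z),w^{\otimes m}\rangle/m!$, and put $R=\sum_{m\ge2}\langle\Delta_m,\mathrm{He}_m(Z)\rangle/m!$. By orthogonality,
\[
\E R^2=\sum_{m\ge2}\|\Delta_m\|^2/m!,\qquad \E\,Re^{i\langle w,Z\rangle}=e^{-|w|^2/2}(\Psi'-\Psi)(w).
\]
Therefore $\partial_\theta\E e^{i\langle w,Z+X_\theta\rangle}=\E\,Re^{i\langle w,Z+X_\theta\rangle}$. By uniqueness of Fourier transforms, for every Borel set $E$,
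\[
\PP(Z+X'\in E)-\PP(Z+X\in E)=\int_0^1\E[R\,1_E(Z+X_\theta)]\,d\theta .
\]
The right side is at most $(\E R^2)^{1/2}$ in modulus.

Now let $P_n$, $P_n'$ be the laws of the coordinates of $Z+X$, $Z+X'$ with index above $n$. Apply the bound to finite sets of such coordinates. By dominated convergence, the total variation distance between $P_n$ and $P_n'$ tends to $0$.

Given these coordinates, the first $n$ have a strictly positive density. So the two laws are equivalent to $\mathrm{Leb}_n\otimes P_n$ and $\mathrm{Leb}_n\otimes P_n'$ respectively. Suppose that $\PP(Z+X'\in E)=0$, and let $E_n$ be the set of tails over which the section of $E$ has positive Lebesgue measure. Then $P_n'(E_n)=0$, and $\PP(Z+X\in E)\le P_n(E_n)\to0$. The converse follows by symmetry.
\end{proof}

The second lemma uses Appell polynomials, for which see \cite{GS}.

\begin{lemma}\label{lem:sing}
Let $Y$, $Y'$ be regular. Suppose that the cumulants of each satisfy
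\begin{equation}\label{eq:op}
|\langle\kappa_{p+q},T\otimes T'\rangle|\le C_{p,q}\|T\|\,\|T'\|
\end{equation}
for all $p,q\ge1$ and finitely supported arrays $T$, $T'$ of orders $p$, $q$. If $\Delta_m=\kappa_m(Y')-\kappa_m(Y)$ has infinite norm for some $m$, then $Y\perp Y'$.
\end{lemma}

\begin{proof}
Let $m$ be the least such order. For finitely supported $w$ put $\Lambda(w)=\log\E e^{\langle w,Y\rangle}$, and define symmetric arrays of polynomials $A_l(y)$ by
\[
e^{\langle w,y\rangle-\Lambda(w)}=\sum_{l\ge0}\langle A_l(y),w^{\otimes l}\rangle/l! .
\]
Then $\E A_l(Y)=0$ for $l\ge1$. The second moments of the $A_l(Y)$ have the generating function
\[
e^{\Lambda(w+v)-\Lambda(w)-\Lambda(v)}=\exp\sum_{p,q\ge1}\frac{\langle\kappa_{p+q}(Y),w^{\otimes p}\otimes v^{\otimes q}\rangle}{p!\,q!}.
\]
Hence, on symmetric arrays, the covariance of $A_l(Y)$ is a finite linear combination of tensor products of the bounded operators in \eqref{eq:op}. It follows that $\Var\langle T,A_l(Y)\rangle\le C_l\|T\|^2$. The same holds for the polynomials $A_l'$ of $Y'$.

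Define symmetric arrays $M_l$ by
\[
\sum_{l\ge0}\langle M_l,w^{\otimes l}\rangle/l!=\exp\sum_{l\ge2}\langle\Delta_l,w^{\otimes l}\rangle/l! .
\]
By minimality of $m$, the arrays $M_l$, $l<m$, and $M_m-\Delta_m$ have finite norm, so $\|M_m\|=\infty$. Comparing generating functions gives, for symmetric finitely supported $T$,
\[
\langle T,A_m\rangle=\langle T,M_m\rangle+\sum_{l=1}^m\binom ml\langle T,A_l'\otimes M_{m-l}\rangle .
\]
The contraction of $T$ with $M_{m-l}$ has norm at most $\|T\|\,\|M_{m-l}\|$. So for $\|T\|=1$ the statistic $\langle T,A_m\rangle$ has uniformly bounded variance under both laws. Its means are $0$ and $\langle T,M_m\rangle$, and the latter can be made arbitrarily large.
\end{proof}

\section{Proof of Theorem \ref{th:general}}

To apply Lemma~\ref{lem:eq} we need a Gaussian summand, which \eqref{eq:model} does not provide. We produce one without leaving the equivalence class of $f$.

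\subsection{Frame bounds}

Let $0<\sigma<r-1/2$ and $u_\lambda=a^{-\sigma}\psi_\lambda$. We identify a distribution with its coordinates in the trigonometric basis of $\HH_\sigma$, so that $\HH_\sigma=\ell^2$ and $G_\sigma=Z$. By a unitary change of basis, the norm $\|\cdot\|$ of arrays is then the norm $\|\cdot\|_\sigma$ of Section~\ref{sec:general}.

\begin{lemma}\label{lem:frame}
1. The operator $\int u_\lambda\otimes u_\lambda\,d\lambda$ is bounded and boundedly invertible. For arrays $T$ of order $m$ and functions $\delta$,
\begin{equation}\label{eq:bessel}
\int\langle T,u_\lambda^{\otimes m}\rangle^2d\lambda\le C^m\|T\|^2,\qquad
\Big\|\int\delta(a)u_\lambda^{\otimes m}d\lambda\Big\|^2\le C^m\int\delta(a)^2da .
\end{equation}
2. If $C^{-1}a^\gamma\le\mu(a)\le Ca^M$ with $\gamma>0$, then for every $A\ge a_0$, almost surely there is $t>0$ such that
\[
\sum_{\lambda\in S,\ a\ge A}\mu(a)^{-1}u_\lambda\otimes u_\lambda\succeq tI .
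\]
\end{lemma}

\begin{proof}
1. By \eqref{eq:four}, $D_A=\int_{a\ge A}u_\lambda\otimes u_\lambda\,d\lambda$ is the Fourier multiplier $d(|n|/A)$, where $d(x)=\int_0^x\omega^{2\sigma-1}|\hat\psi(\omega)|^2d\omega$. If $N$ is the order of the zero of $\hat\psi$ at $0$, then $d(x)\asymp\min(1,x)^{2\sigma+2N}$. Hence $d(1/A)I\preceq D_A\preceq CI$.

Put $v_\lambda=D_A^{-1/2}u_\lambda$. For $a\ge A$, since $d$ increases,
\[
\|v_\lambda\|^2\le\frac1a\sum_{n\ne0}\frac{|n/a|^{2\sigma}|\hat\psi(n/a)|^2}{d(|n|/a)}\le\frac Ca\sum_{n\ne0}\min(1,|n/a|^{2\sigma-2r})\le C,
\]
uniformly in $A$. In particular $\|u_\lambda\|^2\le C$. So $\langle T,u_\lambda^{\otimes m}\rangle^2\le C^{m-1}\|T(u_\lambda,\cdot)\|^2$, where $T(u_\lambda,\cdot)$ is the contraction in the first index. Integrating gives the first inequality in \eqref{eq:bessel}, and the second is its dual.

2. We use Rudelson's symmetrisation argument \cite{Rud}. It rests on the following inequality \cite[Theorem 4.1.1]{Tropp}: for symmetric $n\times n$ matrices $Q_i$ and independent random signs $\epsilon_i$,
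\[
\E\Big\|\sum\epsilon_iQ_i\Big\|_{op}\le\Big(2\log(2n)\,\Big\|\sum Q_i^2\Big\|_{op}\Big)^{1/2}.
\]
Let $A_j=2^jA$, $j\ge0$, and let $K_j$ be the sum of $Q_\lambda=\mu(a)^{-1}v_\lambda\otimes v_\lambda$ over the points of $S$ with $A_j\le a<A_{j+1}$. Then $\sum_j\E K_j=I$ and $Q_\lambda^2\preceq CA_j^{-\gamma}Q_\lambda$.

The difference between $K_j$ and an independent copy is a sum of the $Q_\lambda$ with independent signs over a Poisson process of twice the intensity. It acts in a space whose dimension is at most the number of points, which has mean at most $CA_j^{M+1}$. By the Jensen and Cauchy--Schwarz inequalities, the finite number $\zeta_j=\E\|K_j-\E K_j\|_{op}$ satisfies
\[
\zeta_j^2\le CA_j^{-\gamma}(\log A_j)\,\E\|K_j\|_{op}\le CA_j^{-\gamma}(\log A_j)(1+\zeta_j).
\]
Thus $\sum_j\zeta_j\to0$ as $A\to\infty$. With probability tending to one, $\sum_jK_j\succeq I/2$, and then the sum in the statement dominates $d(1/A)I/2$. That sum increases as $A$ decreases, so the claim holds for each $A$.
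\end{proof}

\subsection{Extracting a Gaussian summand}

Let Assumptions B and H hold. For measures $\nu_a$ with bounded masses and second moments, let $f[\nu]$ be the sum of $\tau(a)x\psi_\lambda$ over a Poisson process of pairs $(\lambda,x)$ with intensity $\mu(a)\nu_a(dx)\,d\lambda$. Thus $f=f[H]$, and $f[\nu+\nu']=f[\nu]+f[\nu']$ in law. By Campbell's formula, whenever the integrals converge absolutely in each coordinate,
\begin{equation}\label{eq:cum}
\kappa_m(f[\nu])=\int\delta_m(a)u_\lambda^{\otimes m}d\lambda,\qquad \delta_m(a)=\mu(a)\,(\tau(a)a^\sigma)^m\int x^m\nu_a(dx).
\end{equation}
We call $\delta_m$ the cumulant density. Note that $\tau(a)a^\sigma\asymp\mu(a)^{-1/2}$.

Choose $h>0$ and $J=[x_0-2l,x_0+2l]$, $l>0$, such that $H\ge2h1_J\,dx$. Fix an integer $m_0>4+2/\gamma$. Choose a polynomial $P$ with $\int_Jx^2P\,dx=-1$ and $\int_Jx^mP\,dx=0$ for $3\le m\le m_0$, and $\epsilon>0$ with $\epsilon|P|\le h$ on $J$. Put $H^*=H+\epsilon P1_J\,dx$. Let $\Gamma$ be centred Gaussian with covariance $\epsilon\int\mu\tau^2\,\psi_\lambda\otimes\psi_\lambda\,d\lambda$.

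\begin{lemma}\label{lem:factor}
$f\approx f[H^*]+\Gamma$.
\end{lemma}

\begin{proof}
1. \emph{A smoother Gaussian summand.} Take $0<\eta<\gamma/4$ with $\tilde\sigma=\sigma+\eta<r-1/2$. Let $q_a$ be the convolution of $h1_{[x_0-l,x_0+l]}\,dx$ with $N(0,a^{-2\eta})$, and let $q_a^\circ$ be its restriction to $\R\setminus J$. Since $q_a\le h\,dx$,
\begin{equation}\label{eq:split}
H+q_a^\circ=q_a+h1_J\,dx+w_a\quad\text{with } w_a\ge0 .
\end{equation}
The mass of $q_a^\circ$ is at most $C\exp(-l^2a^{2\eta}/2)$. So $f[q^\circ]$ is almost surely a finite sum, and lies in $\HH_{\tilde\sigma}$.

Each mark of $f[q1_{a\ge A}]$ is a uniform variable plus a normal one. Condition on the indices $\lambda$ and on the uniform parts. The expansion is then Gaussian. In the coordinates of $\HH_{\tilde\sigma}$ its covariance is $\sum\tau^2a^{2\sigma}\,\tilde u_\lambda\otimes\tilde u_\lambda$, where $\tilde u_\lambda=a^{-\tilde\sigma}\psi_\lambda$ and the indices have intensity $2lh\mu$. Lemma~\ref{lem:frame} with exponent $\tilde\sigma$ gives, for each $A$:
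\begin{quote}
$(*)$ conditionally, $f[q1_{a\ge A}]$ has the law of $\sqrt t\,G_{\tilde\sigma}$ plus an independent term, where $t>0$ depends on the indices.
\end{quote}

2. \emph{$f+g\approx f$ for every $g\in\HH_{\tilde\sigma}$.} By \eqref{eq:split}, $f+f[q^\circ1_{a\ge A}]$ has $f[q1_{a\ge A}]$ as an independent summand. By $(*)$, a shift by $g$ changes its law by at most $\E\min(1,\|g\|_{\tilde\sigma}/\sqrt t)$ in total variation. As $A\to\infty$ this law tends to $\Pi$ in total variation. Hence $g\mapsto\mathrm{Law}(f+g)$ is continuous in total variation on $\HH_{\tilde\sigma}$, and
\[
\mathcal A=\{g\in\HH_{\tilde\sigma}:\ \mathrm{Law}(f+g)\ll\Pi\}
\]
is a closed additive semigroup.

If $\Pi(E)=0$, the Mecke formula \cite[Theorem 4.1]{LP} gives
\[
\iint\PP(f+\tau(a)x\psi_\lambda\in E)\,\mu(a)H(dx)\,d\lambda=\E\sum_{\lambda\in S}1_E(f)=0
\]
(compare \cite{Ros}). By continuity, $\mathcal A$ contains the support in $\HH_{\tilde\sigma}$ of the L\'evy measure of $f$. So for almost every $a$, it contains $\tau(a)x\psi_{a,b}$ for all $x\in J$ and all $b$.

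Fix such an $a$ and put $g_k=\sum_{i=0}^{k-1}\psi_{a,b+i/k}$. Then $\hat g_k(n)=k\hat\psi_{a,b}(n)$ if $k$ divides $n$, and $\hat g_k(n)=0$ otherwise. The positive divisors of $n$ sum to at most $|n|(1+\log|n|)$, so
\[
\sum_{k\ge1}k^{-1}\|g_k\|_{\tilde\sigma}^2\le\sum_{n\ne0}|n|^{2\tilde\sigma+1}(1+\log|n|)\,|\hat\psi_{a,b}(n)|^2<\infty,
\]
because $\tilde\sigma+1/2<r$. Thus $g_k\to0$ along a subsequence. Since $\tau(a)x(g_k-\psi_{a,b})\in\mathcal A$, we get $-\tau(a)x\psi_{a,b}\in\mathcal A$. The set $J-J$ is a neighbourhood of $0$, so $\mathcal A$ contains all real multiples of $\psi_{a,b}$. These functions have dense span by part 1 of Lemma~\ref{lem:frame}. Hence $\mathcal A=\HH_{\tilde\sigma}$, and using both $g$ and $-g$ proves the claim. Consequently
\begin{equation}\label{eq:plus}
f\approx f+f[q^\circ]=f[q]+f[h1_J]+f[w].
\end{equation}

3. \emph{Exchange of cumulants.} Compare the regular sequences $X=f[h1_J]$ and $X'=f[(h+\epsilon P)1_J]+\Gamma$ in the coordinates of $\HH_{\tilde\sigma}$. Their cumulants agree up to order $m_0$. For $m>m_0$, their cumulant densities differ by at most
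\[
C^m\mu^{1-m/2}a^{m\eta}\le C^m\mu^{1-m/4}\le C^ma^{-\gamma(m_0/4-1)},
\]
which is square integrable. By \eqref{eq:bessel}, $\|\Delta_m\|\le C^m$, so Lemma~\ref{lem:eq} applies for every $t>0$. By $(*)$, $f[q]+X\approx f[q]+X'$. Then \eqref{eq:plus} gives $f\approx f[H^*]+f[q^\circ]+\Gamma$.

By part 1 of Lemma~\ref{lem:frame}, $\Gamma$ has $\sqrt t\,G_\sigma$ as an independent summand for all small $t$. Since $f[q^\circ]\in\HH_\sigma$, the Cameron--Martin theorem allows us to drop $f[q^\circ]$.
\end{proof}

\subsection{Truncation and conclusion}

\begin{lemma}\label{lem:trunc}
Under Assumptions B and H there is a sequence $Y\approx f$ with the following properties. For all small $t$, $Y$ has the law of $\sqrt t\,G_\sigma$ plus a regular sequence. It satisfies \eqref{eq:op}, and
\begin{equation}\label{eq:negl}
\sum_{m\ge2}\frac{\|\kappa_m(Y)-k_m\|^2}{t^m\,m!}<\infty\quad\text{for all }t>0 .
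\end{equation}
\end{lemma}

\begin{proof}
The set $\{a:\mu(a)<v\}$ has measure at most $Cv^{1/\gamma}$. Hence, for each $\theta>0$,
\[
\int\mu(a)\,\PP\big(V(\xi)>\theta\mu(a)\big)\,da\le C\,\E\big(V(\xi)/\theta\big)^{1+1/\gamma}<\infty .
\]
The integral therefore stays finite when $\theta$ is replaced by a bounded function $\theta(a)\ge1/\log a$ that tends to $0$ slowly enough. Put
\[
E_a=\{x\notin J:\ V(x)>\theta(a)\mu(a)\},\qquad Y=f[H^*1_{\R\setminus E_a}]+\Gamma .
\]
Almost surely only finitely many terms have been removed. So $Y\approx f$ by Lemma~\ref{lem:factor} and the Cameron--Martin theorem.

Write $y=\tau(a)a^\sigma\xi$. If $\xi\notin E_a$, then $\log(e+\xi^2)\le C\log a$. Hence $|y|\le L(a)$, where $L(a)^2=C\theta(a)\log a$ is at least $1$ and is $o(\log a)$. If $\xi\in E_a$, then $|y|^{-2}\le C\log a$. Each coordinate of $u_\lambda$ is $O(a^{-\sigma-1/2})$, so the Poisson part of $Y$ is regular. The summand $\sqrt t\,G_\sigma$ comes from $\Gamma$.

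Choose $p$ with $2+1/\gamma<p<\min(2+2/\gamma,\lfloor3+1/\gamma\rfloor)$, so that $\mu\E|y|^p\le C\mu^{1-p/2}$. The cumulant density of $Y$ is
\[
\delta_m=\mu\,\E[y^m;\ \xi\notin E_a]+\delta_m^*,
\]
where $\delta_m^*=0$ for $m\le m_0$ and $|\delta_m^*|\le C^m\mu^{1-m/2}$ for $m>m_0$. The density $\delta_m^0$ of $k_m$ is $\mu\E y^m$ for $m<p$ and $0$ for $m>p$.

For $m<p$ use the lower bound for $|y|$ on $E_a$, and for $m>p$ use the upper bound off $E_a$. In both cases
\[
|\delta_m-\delta_m^0|\le C^mL^m(\log a)^{p/2}\mu^{1-p/2}.
\]
By \eqref{eq:bessel}, the sum in \eqref{eq:negl} is at most
\[
C\int_{a_0}^\infty(\log a)^p\,a^{-\gamma(p-2)}\,e^{CL(a)^2/t}\,da .
\]
This is finite, since $\gamma(p-2)>1$ and $e^{CL^2/t}=a^{o(1)}$. Finally, each $\delta_m$ is bounded, so \eqref{eq:op} follows from \eqref{eq:bessel} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
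Replace the two laws by those of $Y$ and $Y'$ from Lemma~\ref{lem:trunc}; a positive multiple of $G_\sigma$ already has the stated properties. If all $\|k_m-k_m'\|$ are finite, then \eqref{eq:negl} and Lemma~\ref{lem:eq} give $Y\approx Y'$. Otherwise some $\|\kappa_m(Y)-\kappa_m(Y')\|$ is infinite, and Lemma~\ref{lem:sing} gives $Y\perp Y'$.
\end{proof}

\section{Proofs for the simple parametrisation}

\subsection{Test functions}

Let $\mathcal D$ be the space of real $g\in C_c^\infty(\R)$ whose moments of orders less than $r$ vanish. For $g\in\mathcal D$ put
\[
K(u,v)=\int u^{1/2}\psi(u(x-v))g(x)\,dx,\qquad [u]=\min(u,1/u).
\]
Expanding $\psi$ by Taylor's formula for $u\le1$, and $g$ for $u\ge1$, gives the usual kernel bounds (as in \cite{ASS00}):
\begin{equation}\label{eq:K}
|K(u,v)|\le C[u]^{r+1/2},\qquad K(u,v)=0\ \text{ for } |v|>C(1+1/u).
\end{equation}
Thus $\int|K(u,v)|\,dv\le Cu^{-1/2}[u]^r$, and $\iint u^{-2\sigma}K^2\,du\,dv<\infty$ for $0<\sigma<r$. If $g\ne0$, then $K(u,\cdot)\not\equiv0$ for each $u$, since $\hat\psi$ and $\hat g$ are entire.

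Let $g_{j,t}$ be the periodisation of $2^{j/2}g(2^j(x-t))$. In this section $\langle\cdot,\cdot\rangle$ is the $L^2$ pairing, so that
\[
\langle\psi_{a,b},g_{j,t}\rangle=\sum_{i\in\mathbb Z}K\big(2^{-j}a,\,2^j(b-t+i)\big).
\]
By the choice of $a_0$, there is $j_1$ such that at most one term is non-zero when $j\ge j_1$.

\subsection{Proof of Theorem \ref{th:sparse}}

Order the priors so that either $\sigma<\sigma'$, or $\sigma=\sigma'$ and $\beta\ge\beta'$. In the latter case $\beta\ge0$. Put $\beta_+=\max(\beta,0)$ and $\theta_j=2^{j(\sigma-\beta_+/2)}$, and consider the statistics
\[
F_n=\sum_{j=j_1}^n2^{j\beta_+}\int_0^1\exp\big(i\theta_j\langle f,g_{j,t}\rangle\big)\,dt .
\]

1. \emph{Variances.} We use the Poincar\'e inequality \cite[Theorem 18.7]{LP}. It bounds the variance of a square integrable function of a Poisson process by the integral, against the intensity, of the mean squared change caused by adding one point. Adding $xa^{-\alpha/2}\psi_{a,b}$ to $f$ changes $F_n$ by at most
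\[
C|x|a^{-(\alpha+1)/2}\sum_jc_j[2^{-j}a]^r,\qquad c_j=2^{j(\beta_+-1/2)}\theta_j .
\]
The sum $\sum_j[2^{-j}a]^{r-\sigma}$ is bounded in $a$, and $a^{-2\sigma'}\le a^{-2\sigma}$. So under either prior, the Cauchy--Schwarz inequality gives
\[
\Var F_n\le C\sum_jc_j^2\int_0^\infty a^{-2\sigma-1}[2^{-j}a]^{r+\sigma}da\le C\sum_{j=j_1}^n2^{j(\beta_+-1)}\le Cn .
\]

2. \emph{Means.} By translation invariance, $\E F_n=\sum_j2^{j\beta_+}e^{\Psi_j}$, where $\Psi_j$ is the characteristic exponent of $\langle f,g_{j,0}\rangle$ at $\theta_j$. Put
\[
\varphi(y)=e^{iy}-1-iy,\qquad U_g=xu^{-\alpha/2}K(u,v),\qquad d\mathcal N=\rho(dx)\,u^{-\beta}du\,dv,
\]
where $u>0$ and $v\in\R$. Then $\int U_g^2\,d\mathcal N<\infty$. Campbell's formula and the substitution $a=2^ju$, $b=2^{-j}v$ give
\[
2^{j\beta_+}\Psi_j'=4^{j(\sigma-\sigma')}\int_{u\ge2^{-j}a_0}z_j^{-2}\varphi(z_jU_g')\,d\mathcal N',\qquad z_j=\theta_j2^{-j\alpha'/2},
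\]
and likewise without primes. Since $|\varphi(y)|\le\min(y^2/2,2|y|)$, dominated convergence applies. The limit $\Phi(g)$ of $2^{j\beta_+}\Psi_j$ is $\int\varphi(U_g)\,d\mathcal N$ if $\beta\ge0$, and $-\frac12\int U_g^2\,d\mathcal N$ if $\beta<0$. We claim that the limit $\Phi'$ of $2^{j\beta_+}\Psi_j'$ is a different function on $\mathcal D$.

a) If $\sigma<\sigma'$, then $\Phi'=0$, whereas $\mathrm{Re}\,\Phi(g)<0$ for $g\ne0$.

b) If $\sigma=\sigma'$ and $\beta>\beta'$, then $z_j\to0$ and $\Phi'$ is a non-zero quadratic form. On the other hand, $\Phi(zg)=o(z^2)$ as $z\to\infty$.

c) Otherwise $\alpha=\alpha'$, $\beta=\beta'$, $\rho\ne\rho'$ and $\Phi'(g)=\int\varphi(U_g)\,d\mathcal N'$. Let $g^1,g^2,\dots$ be the derivatives of order $\lceil r\rceil$ of a countable dense subset of $C_c^\infty$. A compactly supported continuous function orthogonal to all of them is a polynomial, hence zero. Also, the function $x\psi(u(\cdot-v))$, $x\ne0$, determines $(u,v)$ through its support, and then $x$. So the continuous map $(x,u,v)\mapsto(U_{g^i})_{i\ge1}$ is injective, with values in $\R^{\mathbb N}\setminus\{0\}$.

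Suppose that $\Phi=\Phi'$. By uniqueness in the L\'evy--Khintchine formula, the images of $\mathcal N$ and $\mathcal N'$ have the same finite-dimensional marginals away from the origin. Hence they agree on each set $\{y:|y_i|>\epsilon\}$, where they are finite, and so they are equal. By injectivity $\mathcal N$ and $\mathcal N'$ agree on compact sets, contradicting $\rho\ne\rho'$.

The function $z\mapsto\Phi(zg)-\Phi'(zg)$ is continuous and vanishes at $0$. We can therefore choose $g$ with $0<|\Phi(g)-\Phi'(g)|<2\pi$. Then $2^{j\beta_+}(e^{\Psi_j}-e^{\Psi_j'})$ has a non-zero limit, both for $\beta_+>0$ and for $\beta_+=0$. The means of $F_n$ differ by an amount of order $n$, while its standard deviations are $O(\sqrt n)$. \qed

\subsection{Proofs of Theorem \ref{th:dense} and Proposition \ref{pr:B}}

\begin{proof}[Proof of Theorem \ref{th:dense}]
If $\sigma\ne\sigma'$, then $s_2\ne s_2'$ and Theorem~\ref{th:sparse} applies. Let $\sigma=\sigma'$. Assumption B holds because $\sigma<\alpha/2<r-1/2$.

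For $m\le2+1/\gamma$ and $\sum n_i=0$, the numbers $k_m(n)$ and $s_m(n)$ differ by the integral over $a<a_0$. This is at most $C|n_1\cdots n_m|^{-r}$ in modulus, so $\|k_m-s_m\|_\sigma<\infty$. By Theorem~\ref{th:general}, it remains to show that $s_m\ne s_m'$ implies $\|s_m-s_m'\|_\sigma=\infty$.

The function $|\omega_1\cdots\omega_m|^\sigma B_m(\omega)$ is continuous and homogeneous of degree $-(m-2)(1+\gamma)/2$. For $m\le2+1/\gamma$ this degree is at least $-(m-1)/2$. Thus $|\omega_1\cdots\omega_m|^\sigma(s_m-s_m')$ is either a non-zero homogeneous function of such a degree, or a sum of two with different degrees. In both cases its modulus is at least $C^{-1}|\omega|^{-(m-1)/2}$ for all large $\omega$ in some open cone of the hyperplane $\sum\omega_i=0$. The hyperplane has dimension $m-1$, so the sum of squares over its lattice points diverges.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:B}]
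For even $m$, $B_m(1,-1,\dots,1,-1)>0$. Let $\psi\in C^\infty$ and $\hat\psi(\omega)\sim c_0\omega^N$ at $0$, with $c_0\ne0$. Since $\hat\psi$ decays rapidly, dominated convergence gives, as $\epsilon\downarrow0$,
\[
\frac{B_m(\epsilon,\dots,\epsilon,1,-1-(m-2)\epsilon)}{(c_0\epsilon^N)^{m-2}}\to\int_0^\infty a^{\gamma-m(\alpha+1)/2-N(m-2)}|\hat\psi(1/a)|^2da>0 .
\]
For general $\psi$, $B_m(1,\dots,1,1-m)$ is analytic in $\alpha$ on the strip $\gamma<\mathrm{Re}\,\alpha<2r-1$. It is the Mellin transform of a function that is not identically zero, because $\hat\psi$ is entire. Its zeros are therefore isolated.
\end{proof}

\subsection{Proof of Theorem \ref{th:gauss}}

Suppose that Assumption H2 holds. The array $k_2$ of $cG_\sigma$ equals $s_2$. By Theorem~\ref{th:general} and the proof of Theorem~\ref{th:dense}, the laws are equivalent if $s_m=0$ for all $m\ge3$, and singular otherwise. Now $s_4\ne0$ for $\gamma\le1/2$; only $s_3$ matters for $1/2<\gamma\le1$; and all these $s_m$ vanish for $\gamma>1$. This is the stated condition.

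Suppose that Assumption H2 fails. Fix $g\in\mathcal D\setminus\{0\}$ and define the seminorm
\[
\|f\|_*=\sup_{j\ge j_1}\ j^{-1/2}2^{j\sigma}\max_{t\in4^{-j}\mathbb Z}|\langle f,g_{j,t}\rangle| ,
\]
where $j_1\ge1$. Since $\Var\langle G_\sigma,g_{j,t}\rangle\le C2^{-2j\sigma}$, the Borel--Cantelli lemma gives $\|G_\sigma\|_*<\infty$ almost surely. We show that $\|f\|_*=\infty$ almost surely.

By continuity, $\max_v|K(u,v)|$ is bounded below on $1\le u\le2$, and $K$ is uniformly continuous there. Taking $j$ with $2^j\le a<2^{j+1}$ shows that, for large $a$,
\[
\|\tau(a)x\psi_\lambda\|_*\ge C^{-1}|x|\,(a^\gamma\log a)^{-1/2}.
\]
Failure of H2 means that $\int a^\gamma\,\PP(V(\xi)>Ra^\gamma)\,da=\infty$ for every $R\ge1$. Moreover, $V(x)>Ra^\gamma$ implies $x^2>R\gamma a^\gamma\log a$. So for every $R$, the set of terms of seminorm above $2R$ has infinite intensity.

By \eqref{eq:K} each term has finite seminorm, so $\{\|f\|_*<\infty\}$ is a tail event. Suppose that it has probability one, and choose $R$ with $\PP(\|f\|_*\le R)>3/4$. Take a set of terms of seminorm above $2R$ with finite intensity $k>16$. Let $v$ be drawn from the normalised intensity on this set, independently of $f$.

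Adding $v$ multiplies the law of the Poisson process by the density $N_k/k$, where $N_k$ is the number of points in the set. This changes probabilities by at most $\E|N_k/k-1|\le k^{-1/2}<1/4$. Hence $\PP(\|f+v\|_*\le R)>1/2$. But this event is disjoint from $\{\|f\|_*\le R\}$, a contradiction. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Use the larger of the two values of $\gamma$ for both priors. Then $k_m=k_m'$ for $m<\ell$. For $m\ge\ell$, \eqref{eq:bessel} and \eqref{eq:cum} give $\|k_m-k_m'\|^2\le C\int\mu^{2-\ell}da$. This proves the first claim.

If the integral diverges, then $\ell\le2+1/\gamma$. For even $\ell$,
\[
\|k_\ell-k_\ell'\|^2\ge C^{-1}\iint[\mu(a)\mu(a')]^{1-\ell/2}\langle u_\lambda,u_{\lambda'}\rangle_\sigma^\ell\,d\lambda\,d\lambda' .
\]
Write $\lambda'=(wa,b+v/a)$. By \eqref{eq:four}, the inner product is a Riemann sum. As $a\to\infty$ it converges, uniformly in $(w,v)\in[1,2]\times[0,1]$, to a continuous function that is positive at $(1,0)$. So for large $a$ it is bounded below on a set of $\lambda'$ of fixed positive measure with $a'\le2a$. By monotonicity of $\mu$, the double integral is at least $C^{-1}\int_A^\infty\mu(2a)^{2-\ell}da=\infty$ for some $A$.
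\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Write $Y^{(n)}$ for the data. For continuous $f$, the empirical Fourier coefficients of $Y^{(n)}$ converge in probability to those of $f$. Bounded continuous functions of finitely many Fourier coefficients are dense in $L^1$ of the prior. Hence every integrable $R(f)$ is an $L^1$ limit of functions of $Y^{(n)}$, and so $R_n=\E[R(f)\mid Y^{(n)}]\to R(f)$ in $L^1$.

In case 1 take $R=d\Pi'/d\Pi$. The Bayes factor is $R_n$, and the distance between the posteriors is $\E[\,|R-R_n|\mid Y^{(n)}]/(2R_n)$, which tends to $0$ in probability.

In case 2 apply the same fact to the prior $\bar\Pi=(\Pi+\Pi')/2$ and $R=d\Pi'/d\bar\Pi$. The Bayes factor is $R_n/(2-R_n)$, and $R=0$ almost surely under $\Pi$.
\end{proof}

\end{document}
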